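# Composite Optimization Problems that are Convex Except in One Direction, and the Price of Not Knowing the Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order methods can adapt at essentially no cost to whether a composite optimization problem is convex. We ask whether they can also adapt to a problem that is convex except in one direction, and show that they cannot. If the direction is given, a FISTA-type algorithm finds a $\hat\rho$-approximate solution on a bounded domain in $\tilde O(\hat\rho^{-1/2})$ steps, which is the convex rate. If it is not given, every deterministic or randomized algorithm needs $\Omega(\hat\rho^{-1})$ gradient evaluations in high dimension. Even then $\tilde O(\hat\rho^{-3/2})$ evaluations suffice, improving on the nonconvex bound $O(\hat\rho^{-2})$. When the optimality gap is bounded in place of the diameter, not knowing the direction raises the number of parallel rounds from $\tilde\Theta(\hat\rho^{-1})$ to exactly $\tilde\Theta(\hat\rho^{-3/2})$.

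**Keywords.** FISTA; Composite optimization problem; Rank-one nonconvexity; Adaptivity; Oracle complexity.

## 1 Introduction

Variants of FISTA [3] are often applied to composite problems whose convexity is not known beforehand. Sim's algorithm VAR-FISTA [17] estimates the lower curvature as it runs. It needs $O(\hat\rho^{-2/3})$ iterations on convex problems and $O(\hat\rho^{-2})$ on nonconvex ones. Kong [8], up to logarithms, and Lan, Ouyang and Zhang [10] have since given parameter-free methods that match the lower bounds in both situations [5, 20]; see also [11]. Adapting to the *size* of the negative curvature is therefore essentially free.

In this note, we ask the same question about its *direction*. The simplest case is a function $f$ for which $f+\frac12\langle a,\cdot\rangle^2$ is convex for one fixed vector $a$. Such functions are classical in global optimization [9], where they already give NP-hard problems [16]. For stationary points, the results above treat them as general nonconvex functions. More directions can be as hard as the general case, since the exponent 2 is optimal already on $\mathbb R^6$ [15].

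We make three contributions. First, we show that the convex rate is retained when $a$ is given. Second, when $a$ is unknown, we obtain rates with exponents below 2. Third, and mainly, we prove that the convex rate is unattainable when $a$ is unknown, even with randomization, parallel queries, or any fixed number of bits of side information. To our knowledge, this separation is new. The table shows the dependence on $\hat\rho$. In its last column, the diameter may grow polynomially in $1/\hat\rho$.

| Situation | Bounded diameter | Bounded optimality gap |
|---|---|---|
| Convex (earlier work) | $\Theta(\hat\rho^{-1/2})$ | $\Theta(\hat\rho^{-1})$ |
| $a$ given | $\tilde\Theta(\hat\rho^{-1/2})$ | $\tilde\Theta(\hat\rho^{-1})$ |
| $a$ unknown; sign queries allowed, or parallel rounds counted | $\Omega(\hat\rho^{-1})$, $\tilde O(\hat\rho^{-9/8})$ | $\tilde\Theta(\hat\rho^{-3/2})$ |
| $a$ unknown | $\Omega(\hat\rho^{-1})$, $\tilde O(\hat\rho^{-3/2})$ | $\Omega(\hat\rho^{-3/2})$, $O(\hat\rho^{-2})$ |
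| Nonconvex (earlier work) | $O(\hat\rho^{-2})$ | $\Theta(\hat\rho^{-2})$ |

Several tools are borrowed. Binary search over a rank-one parameter is used for games in [1], and bisection for univariate stationary points in [6]. Testing convexity along an accelerated run follows [4, 17]. Our update of the direction is a perceptron step [14], and Lemma 4.4 is in the spirit of the quantitative Sard theorem [19]. The lower bound uses smoothed maxima of shifted coordinates [7, 12] and random rotations [5, 18]. Its new ingredient is a way to make many convex problems wait for one another through a single concave square.

## 2 A Composite Optimization Problem with One Nonconvex Direction

The problem is
$$\min_{u\in\mathbb R^n}\ \phi(u):=f(u)+h(u).\tag{1}$$
Here $\nabla f$ is $M$-Lipschitz on $\mathbb R^n$, and $h$ is proper, lower semi-continuous and convex, with a closed domain of diameter at most $D$. We are given $z_0\in\operatorname{dom}h$ with $\phi(z_0)-\min\phi\le\Delta$.

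Write $\ell_f(u_1;u_2):=f(u_2)+\langle\nabla f(u_2),u_1-u_2\rangle$. We assume that some $a\in\mathbb R^n$ with $\|a\|^2\le m\le M$ satisfies
$$f(u_1)-\ell_f(u_1;u_2)\ge-\tfrac12\langle a,u_1-u_2\rangle^2\qquad\forall\,u_1,u_2\in\mathbb R^n.\tag{2}$$
The lower curvature of $f$ is then at most $m$. An example is a smooth convex function plus a smooth function of one linear form.

As in [17], a *$\hat\rho$-approximate solution* is a pair $(\hat u,\hat v)$ with
$$\hat v\in\nabla f(\hat u)+\partial h(\hat u),\qquad\|\hat v\|\le\hat\rho.$$
We state our bounds in terms of
$$\kappa:=\frac Mm,\qquad P:=\frac{m\Delta}{\hat\rho^2},\qquad Q:=\frac{mD}{\hat\rho},\qquad\bar P:=\min\{P,Q^{3/2}\},$$
and assume $P,Q\ge1$. In this notation, the optimal convex complexity is $\sqrt{\kappa\min\{P,Q\}}$ and the nonconvex bound of [10] is $\sqrt\kappa\,P$. The symbol $\tilde O$ hides a factor $\log^2(2\kappa PQ)$.

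Algorithms know $h$, $M$, $m$, $D$ and $\Delta$. A *query* at $u$ returns $(f(u),\nabla f(u))$. A *round* is a batch of queries chosen before any of them is answered. In one result we also allow *sign queries*, which return the sign of $\langle a,d\rangle$ for a chosen vector $d$. These are available when the quantity $\langle a,u\rangle$ can be observed although $a$ itself cannot.

## 3 A FISTA-Type Algorithm on Problem (1)

The algorithm, BIS-FISTA, keeps a center $z$, a parameter $\mu>0$ and an estimate $b$ of $a$. For $s\in\mathbb R$, let
$$p_s(u):=f(u)+\mu\|u-z\|^2+(\langle b,u-z\rangle-s)^2,\qquad\psi_s:=p_s+h.$$
To *test* a pair $(u_1,u_2)$ is to check whether
$$f(u_1)-\ell_f(u_1;u_2)\ge-\langle b,u_1-u_2\rangle^2-\tfrac\mu2\|u_1-u_2\|^2.\tag{3}$$
For every $s$, this is equivalent to
$$p_s(u_1)\ge\ell_{p_s}(u_1;u_2)+\tfrac\mu2\|u_1-u_2\|^2.\tag{4}$$

---

**BIS-FISTA**

**Initialization:** Choose $\mu\in(0,M]$. Set $b=a$ if $a$ is given, and $b=0$ otherwise. Set $L=22M$, $q=\sqrt{\mu/L}$ and $\delta=\hat\rho/(20\sqrt M)$.

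**$k$th Iteration** ($k=1,2,\ldots$): Set $z=z_{k-1}$. As soon as any test fails, including a test inside SOLVE, go to step $k4$.

- **$k1$.** Let $S$ be the least number $2^j\delta$, $j=0,1,\ldots$, with $S\ge2\|b\|D+\delta$. Set $s=0$ and call SOLVE$(0)$. Set $s'=S$ if $e(0)\ge0$ and $s'=-S$ otherwise, and call SOLVE$(s')$. Test $(z,y(0))$ and $(y(s'),y(0))$.

- **$k2$.** While $|s'-s|>\delta$, call SOLVE$(\bar s)$ with $\bar s=(s+s')/2$, and set
$$(s,s')\leftarrow\begin{cases}(s,\bar s)&\text{if }V(\bar s)\ge V(s),\\(\bar s,s')&\text{if }V(\bar s)<V(s)\text{ and }e(\bar s)(s'-s)\ge0,\\(\bar s,s)&\text{otherwise.}\end{cases}$$

- **$k3$.** Test $(y(s),y(s'))$. Set $(z_k,v_k)=(y(s),v(s))$ and end the iteration, which is called *serious*.

- **$k4$.** Let $(u_1,u_2)$ be the failing pair. Using one sign query, choose $d=\pm(u_1-u_2)/\|u_1-u_2\|$ with $\langle a,d\rangle\ge0$. Set $b\leftarrow b+\sqrt{\mu/2}\,d$ and $z_k=z$. This iteration is called *null*.

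**Termination:** After a serious iteration with $\|v_k\|\le\hat\rho$, output $(z_k,v_k)$.

---

The subroutine is FISTA with the constant momentum used for strongly convex problems [13].

---

**SOLVE$(s)$:** Set $x_0=y_0=z$. For $i=1,2,\ldots$, perform the *step*
$$\begin{aligned}
\tilde x_i&=(y_{i-1}+qx_{i-1})/(1+q),\\
y_i&=\operatorname{argmin}_u\{\ell_{p_s}(u;\tilde x_i)+h(u)+\tfrac L2\|u-\tilde x_i\|^2\},\\
x_i&=(1-q)x_{i-1}+q\tilde x_i+(y_i-\tilde x_i)/q,\\
r_i&=L(\tilde x_i-y_i)+\nabla p_s(y_i)-\nabla p_s(\tilde x_i).
\end{aligned}$$
Test $(y_{i-1},\tilde x_i)$, and $(y_i,\tilde x_j)$ for $j=1,\ldots,i$. If $\|r_i\|^2\le2\mu\delta^2$, return
$$y(s)=y_i,\qquad V(s)=\psi_s(y_i),\qquad e(s)=\langle b,y_i-z\rangle-s,$$
$$v(s)=r_i-2\mu(y_i-z)-2e(s)b.$$

---

Each step uses one resolvent evaluation and two queries, and the tests use only stored data. The optimality condition for $y_i$ gives $r_i\in\nabla p_s(y_i)+\partial h(y_i)$. Hence $v(s)\in\nabla f(y(s))+\partial h(y(s))$, and the output is a $\hat\rho$-approximate solution.

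By (2), no test can fail if $b=a$ or if $\mu\ge m$. In these two cases the algorithm makes no sign queries.

## 4 Iteration Complexity Results for BIS-FISTA

We begin with the null iterations.

**Lemma 4.1.** *There are at most $2m/\mu$ null iterations, and $\|b\|\le2\sqrt m$ throughout.*

*Proof.* If (3) fails, then (2) gives
$$\langle a,d\rangle^2>2\langle b,d\rangle^2+\mu\ge\big(|\langle b,d\rangle|+\sqrt{\mu/2}\big)^2.$$
Since $\langle a,d\rangle\ge0$, it follows that $\langle a-b,d\rangle>\sqrt{\mu/2}$. Step $k4$ therefore lowers $\|a-b\|^2$ by at least $\mu/2$. Initially $\|a-b\|^2\le m$, which gives both claims. ∎

In particular, $\nabla p_s$ is Lipschitz with constant $M+2\mu+2\|b\|^2\le L/2$. The next lemma is the usual accelerated estimate, restricted to tested pairs. Its proof is in the appendix.

**Lemma 4.2.**

*(a) If $\phi(z)\le\phi(z_0)$ and all tests in the first $i$ steps of SOLVE$(s)$ are passed, then $\|r_i\|^2\le9L(1-q)^i(\Delta+s^2)$.*

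*(b) If $u\in\operatorname{dom}h$ and $(u,y(s))$ passes the test, then $\psi_s(u)\ge V(s)-\delta^2$.*

We now show that a serious iteration acts as a proximal step with parameter $\mu$, even when $\mu$ is far below the lower curvature of $f$.

**Lemma 4.3.** *At the end of a serious iteration $k$,*
$$|e(s)|\le2\delta,\qquad V(s)\le\phi(z_{k-1})+\delta^2.\tag{5}$$
*Consequently, if $\|v_k\|>\hat\rho$, then*
$$\|v_k\|\le4\mu D,\qquad\phi(z_{k-1})-\phi(z_k)\ge\frac{\|v_k\|^2}{20\mu}.\tag{6}$$

*Proof.* We claim that throughout step $k2$,
$$e(s)(s'-s)\ge0,\qquad V(s)\le V(s'),\qquad V(s)\le V(0).$$
After step $k1$, only the middle inequality needs proof. By Lemma 4.2(b),
$$V(s')=\psi_0(y(s'))+S^2-2s'\langle b,y(s')-z\rangle\ge V(0)-\delta^2+S(S-2\|b\|D)\ge V(0).$$
Each of the three updates in step $k2$ preserves the claim and halves $|s'-s|$.

The loop thus ends with $|s'-s|=\delta$. By the test in step $k3$ and Lemma 4.2(b),
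$$V(s)-2\delta|e(s)|+\delta^2=\psi_{s'}(y(s))\ge V(s')-\delta^2\ge V(s)-\delta^2,$$
so $|e(s)|\le\delta$. The test of $(z,y(0))$ gives $V(0)\le\psi_0(z)+\delta^2=\phi(z)+\delta^2$. This proves (5).

The definition of $v(s)$ and (5) yield
$$\|v_k\|\le2\mu\|z_k-z\|+\sqrt{2\mu}\,\delta+8\sqrt m\,\delta\le2\mu\|z_k-z\|+\hat\rho/2.$$
If $\|v_k\|>\hat\rho$, then $\|v_k\|\le4\mu\|z_k-z\|\le4\mu D$. Since $V(s)\ge\phi(z_k)+\mu\|z_k-z\|^2$, we also get
$$\phi(z)-\phi(z_k)\ge\frac{\|v_k\|^2}{16\mu}-\frac{\hat\rho^2}{400\mu}\ge\frac{\|v_k\|^2}{20\mu}.\qquad∎$$

The next lemma uses the direction $a$ only in the analysis. It rests on the fact that two nearly stationary points with similar values of $\langle a,\cdot\rangle$ have similar objective values.

**Lemma 4.4.** *The number of serious iterations with $\|v_k\|>\hat\rho$ is at most $216(\mu/m)\bar P$. It is zero if $\mu\le m/(4Q)$.*

*Proof.* By (6), this number is at most $20\mu\Delta/\hat\rho^2=20(\mu/m)P$, and it is zero if $4\mu D\le\hat\rho$. It remains to prove the bound $216(\mu/m)Q^{3/2}$.

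Fix $\epsilon=2^j\hat\rho$ with $j\ge0$, and consider the serious iterations with $\epsilon<\|v_k\|\le2\epsilon$. By (6), there are none unless $\epsilon<4\mu D$. The values of $\langle a,\cdot\rangle$ on $\operatorname{dom}h$ are covered by at most $1+\sqrt{mD/\epsilon}\le2\sqrt Q$ intervals of length $\sqrt{\epsilon D}$.

Among the iterations considered, take those whose value $\langle a,z_k\rangle$ lies in one given interval. Let $k$ be the first and $l$ the last. By (2) and the convexity of $h$,
$$\phi(z_k)-\phi(z_l)\le\langle v_k,z_k-z_l\rangle+\tfrac12\langle a,z_k-z_l\rangle^2\le\tfrac52\epsilon D.$$
The objective does not increase before the final iteration, and each of these iterations lowers it by at least $\epsilon^2/(20\mu)$. The interval therefore accounts for at most $1+50\mu D/\epsilon\le54\mu D/\epsilon$ iterations. Summing over the intervals and over $j$ gives $216\sqrt Q\,\mu D/\hat\rho$, as required. ∎

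**Theorem 4.5.** *BIS-FISTA finds a $\hat\rho$-approximate solution of Problem (1) within the following numbers of steps.*

*(a) If $a$ is given and $\mu=m/(4\min\{P,Q\})$, it makes no sign queries, and the number of steps is*
$$\tilde O\Big(\sqrt{\kappa\min\{P,Q\}}\Big)=\tilde O\Big(\min\Big\{\frac{\sqrt{M\Delta}}{\hat\rho},\sqrt{\frac{MD}{\hat\rho}}\Big\}\Big).$$

*(b) If $a$ is unknown and $\mu=m$, it makes no sign queries, and the number of steps is*
$$\tilde O\big(\sqrt\kappa\,\bar P\big)=\tilde O\Big(\min\Big\{\frac{\sqrt{Mm}\,\Delta}{\hat\rho^2},\frac{\sqrt M\,mD^{3/2}}{\hat\rho^{3/2}}\Big\}\Big).$$

*(c) If $a$ is unknown and $\mu=m/\sqrt{\bar P}$, it makes at most $2\sqrt{\bar P}$ sign queries, and the number of steps is*
$$\tilde O\big(\sqrt\kappa\,\bar P^{3/4}\big)=\tilde O\big(\sqrt\kappa\,\min\{P^{3/4},Q^{9/8}\}\big).$$

*Proof.* By (6), every center satisfies $\phi(z)\le\phi(z_0)$. Also $|s|\le S\le8\sqrt mD+2\delta$ in every call to SOLVE. For the three choices of $\mu$, the ratios $S/\delta$ and $L(\Delta+S^2)/(\mu\delta^2)$ are bounded by polynomials in $\kappa PQ$.

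Hence each iteration calls SOLVE $O(\log(2\kappa PQ))$ times. By Lemma 4.2(a), each call returns or fails a test within $O(\sqrt{M/\mu}\,\log(2\kappa PQ))$ steps. By Lemmas 4.1 and 4.4, and the absence of null iterations in (a) and (b), the number of iterations is $O(1)$ in (a), $O(\bar P)$ in (b) and $O(\sqrt{\bar P})$ in (c). ∎

Sign queries can be traded for parallelism by running one copy of the algorithm for each sequence of answers. In terms of rounds, the bound $\sqrt\kappa P^{3/4}$ in fact holds for any number of nonconvex directions.

**Theorem 4.6.** *Replace $\langle a,u_1-u_2\rangle^2$ in (2) by $\langle u_1-u_2,A(u_1-u_2)\rangle$, where $A$ is an unknown positive semidefinite matrix with $\operatorname{tr}A\le m$. Then a deterministic algorithm finds a $\hat\rho$-approximate solution in $\tilde O(\sqrt\kappa\,P^{3/4})$ rounds, without sign queries. The number of queries per round is at most $\exp(O(\sqrt P\log(2\kappa Q)))$, independently of $n$.*

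*Proof.* Take $\mu=m/\sqrt P$. Keep a subspace $W$, initially $\{0\}$, with orthogonal projection $\Pi$. In Section 3, replace $\langle b,\cdot\rangle$ by the map $\sqrt m\,\Pi$, let $s$ range over $W$, read squares as squared norms, and replace $2e(s)b$ by $2\sqrt m\,e(s)$. Lemma 4.2 holds with the same proof.

Suppose a pair with difference $d$ fails the test, and put $d'=d-\Pi d$. Then
$$m\|\Pi d\|^2+\tfrac\mu2\|d\|^2<\tfrac12\langle d,Ad\rangle\le m\|\Pi d\|^2+\langle d',Ad'\rangle.$$
So $\langle d',Ad'\rangle>\frac\mu2\|d'\|^2$, and we add $d'$ to $W$. The added vectors are mutually orthogonal and $\operatorname{tr}A\le m$. Hence there are at most $2\sqrt P$ null iterations, and $\dim W\le2\sqrt P$.

In place of the bisection, call SOLVE in parallel at $0$ and at all points of a smallest $\delta$-net of the ball of radius $\sqrt mD$ in $W$. Let $s$ minimize $V$ over these points, and let $s'$ be one of them within $\delta$ of $\sqrt m\,\Pi(y(s)-z)$. Test $(z,y(0))$ and $(y(s),y(s'))$. If both pass, then $V(s)\le V(0)\le\phi(z)+\delta^2$ and
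$$V(s)-\|e(s)\|^2+\delta^2\ge\psi_{s'}(y(s))\ge V(s)-\delta^2.$$
So (5) holds, and (6) follows as before. There are thus at most $1+20\sqrt P$ serious iterations. Every iteration takes $\tilde O(\sqrt\kappa P^{1/4})$ rounds. ∎

## 5 A Lower Complexity Bound when the Direction is Unknown

We first build a nonsmooth function and then smooth it. Fix positive integers $K$ and $T_0$, and put $T=29T_0$. The variable $w=(w_{j,i})$ has $K$ blocks, indexed by $1\le j\le K$ and $0\le i\le T$. It ranges over the box
$$X:=\{w:\ 0\le w_{j,0}\le1,\ \ 0\le w_{j,i}\le29/\sqrt T\ \text{ for }i\ge1\}.$$
Define
$$\sigma_j:=w_{j,0}+\frac1{\sqrt T}\sum_{i=1}^Tw_{j,i},\qquad t(w):=\sum_{j=1}^K\sigma_j,\qquad\tau_j:=t(w)-30(j-1),$$
$$\theta_j:=\max\Big\{0,\ \max_{1\le i\le T}\Big(5w_{j,0}-\sqrt T\,w_{j,i}-\frac iT\Big)\Big\},$$
$$\Phi(w):=\sum_{j=1}^K\big[(30j-27)\sigma_j-30w_{j,0}+5\theta_j\big]-\tfrac12t(w)^2.\tag{7}$$
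The function $\Phi+\frac12t^2$ is convex, $t$ is a linear form with $\|\nabla t\|^2=2K$, and $0\le\sigma_j\le30$ on $X$.

The idea is as follows. The coordinate $w_{j,0}$ is a gate, which is held at zero until $t$ is large enough. Once it opens, it pulls the rest of its block along through $\theta_j$, and these coordinates are discovered one at a time. Only when $T_0$ of them are known can $t$ become large enough to open the next gate. Knowing $\nabla t$ would allow all gates to be opened at once.

Let $\partial\Phi(w)$ be the subdifferential of the convex function $\Phi+\frac12t^2$ restricted to $X$, shifted by $-t(w)\nabla t$. Its elements $g$ have the form
$$g_{j,0}=-27-\tau_j+25\sum_{i=1}^T\lambda_{j,i}+\nu_{j,0},\qquad g_{j,i}=\frac{3-\tau_j}{\sqrt T}-5\sqrt T\,\lambda_{j,i}+\nu_{j,i}\quad(i\ge1).\tag{8}$$
Here $\lambda_{j,i}\ge0$ vanishes unless the $i$th term attains $\theta_j$. Also $\sum_i\lambda_{j,i}\le1$, with equality if $\theta_j>0$. The vector $\nu$ is normal to $X$ at $w$, so $\nu_{j,i}\le0$ whenever $w_{j,i}$ is below its upper bound.

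**Lemma 5.1.** *If $w\in X$, $g\in\partial\Phi(w)$ and $\|g\|\le1/6$, then $\tau_K\ge4$.*

*Proof.* The indices $j$ with $\tau_j\ge4$ form an initial segment $\{1,\ldots,J\}$, possibly empty. For such $j$, (8) shows that $w_{j,0}<1$ would give $g_{j,0}\le-6$. So $w_{j,0}=1$.

Any other coordinate of these blocks that is below its upper bound has $g_{j,i}\le-1/\sqrt T$. There are therefore at most $T/36$ such coordinates in total. Each falls short of its largest contribution to $t$ by at most $29/T$. Hence
$$\sigma_1+\cdots+\sigma_J\ge30J-1.\tag{9}$$

Suppose $J<K$, and let $j=J+1$. By (9), $\tau_j\ge-1$. If $w_{j,0}<1$, then $g_{j,0}\le-1$, so again $w_{j,0}=1$.

Suppose $\theta_j>0$. The indices $i$ attaining $\theta_j$ have $\sqrt Tw_{j,i}<5$, so their coordinates are below the upper bound. By (8), the sum of $g_{j,i}$ over these indices is at most $4\sqrt T-5\sqrt T$. This forces $\|g\|\ge1$, which is false.

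Thus $\theta_j=0$, so $\sqrt Tw_{j,i}\ge4$ for all $i\ge1$, and $\sigma_j\ge5$. With (9), this gives $\tau_j\ge4$, contradicting the choice of $J$. ∎

Now fix $\Lambda\ge\max\{4K,7T^2\}$, and put $\varepsilon:=1/(\Lambda\sqrt T)$. For any $x$, the function $\Phi+\frac\Lambda2\|\cdot-x\|^2$ is strongly convex. Let $w(x)$ be its minimizer on $X$. Let $I_{j,i}$ consist of all coordinates of blocks $1,\ldots,j-1$, together with $(j,0),\ldots,(j,i)$.

**Lemma 5.2.** *Let $1\le j\le K$ and $1\le i\le T_0$. If all coordinates of $x$ outside $I_{j,i-1}$ are at most $\varepsilon$ in absolute value, then $w(x)$ is supported in $I_{j,i}$. Moreover, every point of $X$ supported in $I_{j,i}$ has $\tau_j\le2$.*

*Proof.* A point supported in $I_{j,i}$ has $\tau_j\le\sigma_j\le1+29i/T\le2$. It follows that $\tau_l\le-28$ for $l>j$.

Let $w$ minimize $\Phi+\frac\Lambda2\|\cdot-x\|^2$ over the points of $X$ supported in $I_{j,i}$. We show that it is a minimizer over all of $X$.

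Since $\tau_j\le2$, decreasing $w_{j,i}$ raises $\Phi$ at rate at most $5\sqrt T$. So either $w_{j,i}=0$ or $\Lambda(w_{j,i}-x_{j,i})\le5\sqrt T$. In both cases
$$\sqrt T\,w_{j,i}\le6T/\Lambda<1/T.$$
The $i$th term in $\theta_j$ therefore strictly exceeds all later terms. For $l>j$, all terms of the inner maximum in $\theta_l$ are negative. Thus, near $w$, none of $\theta_1,\ldots,\theta_K$ depends on the coordinates outside $I_{j,i}$.

The rest of the objective is smooth. By (8) and the bounds on $\tau_j$ and $\tau_l$, its partial derivative at $w$ in each coordinate outside $I_{j,i}$ is at least $1/\sqrt T-\Lambda\varepsilon=0$. These coordinates can only increase within $X$. Hence all feasible directional derivatives at $w$ are nonnegative, and $w=w(x)$ by convexity. ∎

Let $U$ be an $n\times K(T+1)$ matrix with orthonormal columns. Put $R:=60\sqrt K$, $H:=\Lambda R^2$ and $\omega(u):=\Lambda\|u\|^2-3H$. Define on $\mathbb R^n$
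$$F_U(u):=\min_{w\in X}\Big\{\Phi(w)+\frac\Lambda2\|u-Uw\|^2\Big\},\tag{10}$$
$$G_U(u):=\max_{0\le\alpha\le1}\Big\{\alpha F_U(u)+(1-\alpha)\omega(u)+\frac H2(1-\alpha^2)\Big\}.\tag{11}$$
The minimizer in (10) is $w(U^\top u)$. The purpose of (11) is to make distant queries useless. The following lemma is proved in the appendix.

**Lemma 5.3.**

*(a) $\nabla G_U$ is $18\Lambda$-Lipschitz, and $G_U$ satisfies (2) with a vector of squared norm $4K$.*

*(b) If $\|u\|\le R$, then $G_U(u)=F_U(u)\ge G_U(0)-477K$. If $\|u\|\ge3R$, then $G_U(u)$ and $\nabla G_U(u)$ do not depend on $U$.*

*(c) Let $h$ be the indicator function of $\{u:\|u\|\le R\}$. If $\nabla G_U(u)+\partial h(u)$ contains a vector of norm at most $1/6$, then $w(U^\top u)$ has $\tau_K\ge4$.*

We can now prove the main result. An algorithm is said to *succeed* once it queries a point $\hat u$ belonging to a $\hat\rho$-approximate solution $(\hat u,\hat v)$. Querying an output costs at most one more round.

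**Theorem 5.4.** *There are absolute constants $c,C>0$ with the following property. Let $P,Q\ge C$, let $B\ge1$, and let $n$ exceed a suitable polynomial in $\kappa$, $P$ and $\log B$. For every randomized algorithm that is not given $a$ and makes at most $B$ queries per round, there is an instance of Problem (1) satisfying (2) on which the probability of success within*
$$c\sqrt\kappa\,\min\{P^{3/4},Q\}=c\,\min\Big\{\frac{M^{1/2}m^{1/4}\Delta^{3/4}}{\hat\rho^{3/2}},\ \frac{\sqrt{Mm}\,D}{\hat\rho}\Big\}$$
*rounds is at most $1/100$. In this instance, $h$ is the indicator function of a ball centered at $z_0=0$.*

*Proof.* We first take $f=G_U$, with $h$ as in Lemma 5.3(c) and tolerance $1/6$. We show that $N:=KT_0$ rounds do not suffice. Fix the random seed of the algorithm, and draw $U$ uniformly at random.

Consider a simulated run. In round $(j-1)T_0+i$, where $1\le i\le T_0$, queries with $\|u\|\ge3R$ receive their true answers. The other queries are answered from (10) and (11), with $w$ restricted to be supported in $I_{j,i}$. All these answers depend only on the columns of $U$ indexed by $I_{j,i}$.

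Since $I_{j-1,T_0}\subset I_{j,0}$, the queries of this round depend only on the columns indexed by $I_{j,i-1}$. Given those columns, any other column $\xi$ is uniform on the unit sphere of a subspace of dimension at least $n':=n-K(T+1)$. For a query with $\|u\|\le3R$, the spherical cap bound [2] gives
$$\Pr(|\langle\xi,u\rangle|>\varepsilon)\le2\exp\big(-n'\varepsilon^2/(18R^2)\big).$$
There are at most $NBK(T+1)$ such pairs $(\xi,u)$. So if
$$n'\ge18R^2\varepsilon^{-2}\log\big(200NBK(T+1)\big),$$
then with probability at least $99/100$ all these inner products are at most $\varepsilon$ in absolute value.

On this event, Lemma 5.2 shows that every simulated answer is the true one. The true run then coincides with the simulated run. Moreover, for each query with $\|u\|\le R$, the point $w(U^\top u)$ is supported in $I_{K,T_0}$, and so has $\tau_K\le2$. By Lemma 5.3(c), the algorithm does not succeed. Averaging over the seed, we find a fixed $U$ for which the probability of success is at most $1/100$.

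It remains to rescale. Choose
$$K=\Big\lfloor\frac{\min\{P^{1/2},Q^{2/3}\}}{1400}\Big\rfloor,\qquad\Lambda=4K\kappa,\qquad T_0=\Big\lfloor\frac{\sqrt\Lambda}{77}\Big\rfloor.$$
For $C$ large, $K,T_0\ge1$. Also $\Lambda\ge\max\{4K,7T^2\}$. Put $\gamma=m/(72K)$ and $\beta=6\hat\rho/\gamma$. Let $f(u)=\gamma\beta^2G_U(u/\beta)$, and let $h$ be the indicator function of the ball of radius $\beta R$.

The tolerance $1/6$ becomes $\gamma\beta/6=\hat\rho$. By Lemma 5.3:

- $\nabla f$ is Lipschitz with constant $18\Lambda\gamma=M$;
- (2) holds with $\|a\|^2=4K\gamma\le m$;
- the optimality gap is at most $477K\gamma\beta^2=477\cdot2592\,K^2\hat\rho^2/m\le\Delta$;
- the diameter is $2\beta R=51840\,K^{3/2}\hat\rho/m\le D$.

Finally, $N=KT_0=\Omega(\sqrt\kappa\,K^{3/2})=\Omega(\sqrt\kappa\min\{P^{3/4},Q\})$. ∎

**Corollary 5.5.** *Let $P\ge C$ and $Q\ge\max\{C,P^{3/4}\}$. When $a$ is unknown, the dimension-free complexity of Problem (1) is*
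$$\tilde\Theta\big(M^{1/2}m^{1/4}\Delta^{3/4}\hat\rho^{-3/2}\big)$$
*in each of the following two senses:*

*(i) the number of rounds, with batch size bounded independently of $n$;*

*(ii) the number of sequential queries, when a number of sign queries bounded independently of $n$ is allowed.*

*Proof.* The upper bounds are Theorems 4.6 and 4.5(c), and the lower bound in (i) is Theorem 5.4. An algorithm that receives $l$ bits of side information is simulated by running $2^l$ copies in parallel, one for each string of bits. So Theorem 5.4 with $B=2^l$ gives the lower bound in (ii). ∎

## 6 Conclusion

The adaptability of VAR-FISTA and its successors to the convex situation does not extend to problems that are convex except in one direction. Such a problem costs as much as a convex one, up to logarithms, when the direction is given. When it is unknown, $\Delta$ and $D$ are fixed, and $\hat\rho$ is small, the cost exceeds the convex one by a factor of order at least $\sqrt{mD/\hat\rho}$.

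Our bounds for an unknown direction match in the two settings of Corollary 5.5. They do not match for sequential algorithms without sign queries. For these, the optimal exponent of $1/\hat\rho$ lies in $[1,3/2]$ under a diameter bound and in $[3/2,2]$ under a gap bound. With sign queries and a diameter bound, it lies in $[1,9/8]$. We have not determined these three exponents.

## A Appendix

**Proof of Lemma 4.2.** (a) Let $g_j:=L(\tilde x_j-y_j)$, so that $g_j-\nabla p_s(\tilde x_j)\in\partial h(y_j)$. Suppose $u\in\operatorname{dom}h$ and $(u,\tilde x_j)$ passes the test. Add (4) to the subgradient inequality for $h$ at $y_j$, and use the $(L/2)$-Lipschitz continuity of $\nabla p_s$. This gives
$$\psi_s(u)\ge\psi_s(y_j)+\langle g_j,u-\tilde x_j\rangle+\frac3{4L}\|g_j\|^2+\frac\mu2\|u-\tilde x_j\|^2.\tag{12}$$

Put $c_j:=(1-q)x_{j-1}+q\tilde x_j$. Then $\tilde x_j-(1-q)y_{j-1}=qc_j$ and $x_j=c_j-(q/\mu)g_j$. For $j\le i$, combine (12) at $u=y_{j-1}$ and at $u=y_i$, with weights $1-q$ and $q$:
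$$\psi_s(y_j)-\psi_s(y_i)\le(1-q)[\psi_s(y_{j-1})-\psi_s(y_i)]+q\langle g_j,c_j-y_i\rangle-\frac3{4L}\|g_j\|^2-\frac{q\mu}2\|\tilde x_j-y_i\|^2.$$
By convexity of the squared norm,
$$\frac\mu2\|x_j-y_i\|^2\le(1-q)\frac\mu2\|x_{j-1}-y_i\|^2+\frac{q\mu}2\|\tilde x_j-y_i\|^2-q\langle g_j,c_j-y_i\rangle+\frac1{2L}\|g_j\|^2.$$
Let $E_j:=\psi_s(y_j)-\psi_s(y_i)+\frac\mu2\|x_j-y_i\|^2$. Adding the two inequalities gives
$$E_j+\frac1{4L}\|g_j\|^2\le(1-q)E_{j-1}.$$
Now $E_i\ge0$, and $E_0\le\phi(z)+s^2-\phi(y_i)\le\Delta+s^2$. Hence $\|g_i\|^2\le4L(1-q)^i(\Delta+s^2)$. The claim follows from $\|r_i\|\le\frac32\|g_i\|$.

(b) Let $r$ be the last residual of SOLVE$(s)$. By (4) and the convexity of $h$,
$$\psi_s(u)\ge V(s)+\langle r,u-y(s)\rangle+\frac\mu2\|u-y(s)\|^2\ge V(s)-\frac{\|r\|^2}{2\mu}\ge V(s)-\delta^2.\qquad∎$$

**Proof of Lemma 5.3.** We first collect some properties of $F_U$. On $X$ we have $\|w\|^2\le842K\le R^2/4$ and
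$$\tfrac12t^2=\sum_j\sigma_j\Big(\sum_{l<j}\sigma_l+\tfrac12\sigma_j\Big)\le\sum_j30(j-1)\sigma_j+450K.$$
Since $3\sigma_j-30w_{j,0}\ge-27$, (7) gives $\Phi\ge-477K$ on $X$. Together with $\Phi(0)=0$, this yields
$$-H\le-477K\le F_U(u)\le\tfrac\Lambda2\|u\|^2.\tag{13}$$

Next, $\frac12t(w)^2\le t(U^\top u)^2+2K\|u-Uw\|^2$. As $\Lambda\ge4K$, the quadratic form
$$\tfrac\Lambda2\|u-Uw\|^2+t(U^\top u)^2-\tfrac12t(w)^2$$
is nonnegative, and hence convex in $(u,w)$. Adding the convex function $\Phi+\frac12t^2$ and minimizing over $w\in X$ shows that $F_U+t(U^\top\cdot)^2$ is convex.

In particular, $F_U+\frac\Lambda2\|\cdot\|^2$ is convex. Also $F_U-\frac\Lambda2\|\cdot\|^2$ is concave, being a minimum of affine functions. So $F_U$ has a $\Lambda$-Lipschitz gradient, which is
$$\nabla F_U(u)=\Lambda\big(u-Uw(U^\top u)\big).\tag{14}$$

The maximizer $\alpha(u)$ in (11) is the projection of $(F_U(u)-\omega(u))/H$ onto $[0,1]$, and
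$$\nabla G_U=\alpha\nabla F_U+(1-\alpha)\nabla\omega.$$

(b) By (13), $\alpha(u)=1$ for $\|u\|\le R$, and $\alpha(u)=0$ for $\|u\|\ge3R$. Both claims follow, since (13) also gives $F_U(0)\le0$ and $F_U\ge-477K$.

(a) By (11), $G_U+t(U^\top\cdot)^2$ is a maximum of convex functions. So (2) holds with the vector $\sqrt2\,U\nabla t$, whose squared norm is $4K$.

On the ball of radius $3R$, (14) gives $\|\nabla F_U-\nabla\omega\|\le4\Lambda R$. On this ball, $\nabla G_U$ is therefore Lipschitz with constant $2\Lambda+(4\Lambda R)^2/H=18\Lambda$. On its boundary and outside it, $\nabla G_U=\nabla\omega$, which is $2\Lambda$-Lipschitz. Splitting a segment where it crosses the boundary gives the global bound.

(c) Necessarily $\|u\|\le R$, so $\nabla G_U(u)=\nabla F_U(u)$. If $\|u\|=R$, then (14) gives $\langle v,u\rangle\ge\Lambda R^2/2$ for every $v\in\nabla G_U(u)+\partial h(u)$, and so $\|v\|>1/6$. Thus $\|u\|<R$ and $\|\nabla F_U(u)\|\le1/6$.

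Let $w=w(U^\top u)$. The optimality condition in (10) gives
$$U^\top\nabla F_U(u)=\Lambda(U^\top u-w)\in\partial\Phi(w).$$
This vector has norm at most $1/6$, and Lemma 5.1 applies. ∎
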